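\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\va}{\bm a}\newcommand{\vb}{\bm b}\newcommand{\vd}{\bm d}
\newcommand{\ve}{\bm e}\newcommand{\vh}{\bm h}\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}\newcommand{\vw}{\bm w}\newcommand{\vx}{\bm x}
\newcommand{\vz}{\bm z}\newcommand{\vl}{\bm\lambda}
\newcommand{\mG}{\bm G}\newcommand{\mH}{\bm H}\newcommand{\mI}{\bm I}\newcommand{\mP}{\bm P}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}

\title{A Local Lower Bound for ADMM in Gaussian Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barmherzig and Sun studied the Alternating Direction Method of Multipliers (ADMM) on a biconvex splitting of real Gaussian phase retrieval. The optimal multiplier is zero, so they froze it at zero, and they proved a dimension-free local linear rate for the resulting block coordinate descent (BCD) on the expected objective. We show that restoring the multiplier is polynomially costly in the worst case. Fix a penalty in their range, and take $m$ measurements in dimension $n$, with $m$ between a large multiple of $n\log n$ and $n^2$. With high probability there are measurement-dependent starting points, at distance $o(1)$ from the signal and with zero multiplier, from which ADMM stalls for $n/m^{2/3}$ iterations, up to logarithmic factors. We match this bound, up to logarithmic factors, on a ball of constant radius. A dimension-free rate on that ball therefore sets in at $m=n^{3/2+o(1)}$ for ADMM, whereas order $n\log n$ suffices for BCD. If small nonzero initial multipliers are allowed and $m$ exceeds a large multiple of $n\log^5n$, the longest stall has exact order $(n^2/m)^{1/3}$.
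\end{abstract}

\section{Introduction}

Real Gaussian phase retrieval asks for a vector $\vx\in\R^n$, up to sign, given $y_j=|\va_j^T\vx|$ for independent standard Gaussian vectors $\va_1,\dots,\va_m$. A nonconvex method for this problem is often analyzed by showing that it converges from every point of a ball around $\vx$ that a spectral estimate can reach~\cite{CLS}. Barmherzig and Sun~\cite{BS} began such an analysis for ADMM on a biconvex splitting of the quartic loss. They observed that the multiplier vanishes at every critical point, and therefore studied BCD, the same iteration without the multiplier. For the expected objective and a penalty $\rho\ge\frac{27}{8}\|\vx\|^2$, they proved linear convergence from all points within distance $\|\vx\|/8$ of $\vx$, at a rate independent of $n$. This leaves two extensions: to finitely many measurements, and to ADMM itself.

We determine how many measurements it takes to make both extensions at once. Fix $\rho$ in the range above, and let $m$ lie between a large multiple of $n\log n$ and $n^2$. With high probability, on a small ball of constant radius, each method converges at a dimension-free linear rate after a delay. The worst-case delays are as follows.
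\begin{center}
\begin{tabular}{lll}
\toprule
Method & Delay & Dimension-free rate from\\
\midrule
BCD & none & $m=O(n\log n)$\\
ADMM, zero initial multiplier & $n/m^{2/3}$, up to logarithms & $m=n^{3/2+o(1)}$\\
ADMM, small initial multiplier & $\Theta((n^2/m)^{1/3})$ & $m=\Theta(n^2)$\\
\bottomrule
\end{tabular}
\end{center}
The lower bound in the last row assumes that $m$ exceeds a large multiple of $n\log^5n$. Our main result is the lower bound in the second row. When $m$ is of order $n\log n$, it gives a starting point from which BCD reaches accuracy $n^{-1/2}$ in $O(\log n)$ iterations, while ADMM is still above that accuracy after $n^{1/3-o(1)}$ iterations. Letting $\rho$ grow with $n$ does not remove the polynomial slowdown when $m\approx n^\vartheta$, $1<\vartheta<3/2$. The slow starting points depend on the measurements. They limit guarantees that hold on a whole ball, as the one in~\cite{BS} does, and we make no claim that the spectral estimate is one of them.

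Cai, Liu and Wang~\cite{CLW} used the same penalized splitting and proved that alternating gradient descent converges to a critical point. General results on nonconvex ADMM give global convergence to stationary points~\cite{WYZ}, or local convergence under second-order conditions~\cite{Har,XYL}. They require a sufficiently large penalty and do not address the dependence on $m$ and $n$. For convex problems, slow ADMM trajectories are known on specially built instances~\cite{DY,CSY}, and long transient phases have been studied for linear, quadratic and conic programs~\cite{Bol,KY}. The stall found here resembles the constant-step regime of~\cite{Bol}, but it occurs for a smooth objective, on almost every instance, next to a nondegenerate solution. To our knowledge, no iteration lower bound for this ADMM, and no separation from BCD, was known. The fact that a single vector $\va_j$ can distort the local geometry is familiar: it motivates the incoherence analysis of gradient descent in~\cite{MWCC} and underlies the nonconvexity results of~\cite{LWW}. We use the same directions. We also borrow the Lyapunov function of convex ADMM~\cite{Boyd} and the interval covering argument of Li and Yorke~\cite{LY}.

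\section{The biconvex formulation and the two algorithms}

By scaling, let $\|\vx\|=1$. We minimize
\[
f(\vz,\vw)=\frac1{2m}\sum_{j=1}^m\left(y_j^2-\va_j^T\vz\,\va_j^T\vw\right)^2
\]
subject to $\vz=\vw$.\footnote{The loss in~\cite{BS} is displayed with the factor $1/(4m)$, but the expected objective and the constant $27/8$ there correspond to $1/(2m)$. Our results also cover the factor $1/(4m)$, after replacing $(\rho,\vl)$ by $(2\rho,2\vl)$.} With $\mathcal L(\vz,\vw,\vl)=f(\vz,\vw)+\langle\vl,\vz-\vw\rangle+\frac\rho2\|\vz-\vw\|^2$, ADMM is
\begin{align}\label{eq:admm}
\begin{split}
\vz^{(k+1)}&=\arg\min_{\vz}\mathcal L(\vz,\vw^{(k)},\vl^{(k)}),\\
\vw^{(k+1)}&=\arg\min_{\vw}\mathcal L(\vz^{(k+1)},\vw,\vl^{(k)}),\\
\vl^{(k+1)}&=\vl^{(k)}+\rho(\vz^{(k+1)}-\vw^{(k+1)}).
\end{split}
\end{align}
BCD omits the last line and keeps $\vl=\bm0$. The subproblems are strongly convex quadratics, so the iterates are smooth functions of $(\vw^{(0)},\vl^{(0)})$. The point $\vz^{(0)}$ is never used and may be set to $\vw^{(0)}$. We measure the error by
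\[
\Delta_k=\|\vw^{(k)}-\vx\|+\|\vl^{(k)}\|/\rho .
\]

Write $s_j=\va_j^T\vx$, and for vectors $\vd,\ve$ write $d_j=\va_j^T\vd$ and $e_j=\va_j^T\ve$. The partial gradient of $f$ is
\[
\mG(\vd,\ve)=\nabla_{\vz}f(\vx+\ve,\vx+\vd)=\frac1m\sum_jg_j\va_j=\mH(\vd+\ve)+\frac1m\sum_j\phi_j\va_j,
\]
where
\[
g_j=(s_j+d_j)\big[(s_j+d_j)(s_j+e_j)-s_j^2\big],\quad
\phi_j=s_j(d_j^2+2d_je_j)+d_j^2e_j,\quad
\mH=\frac1m\sum_js_j^2\va_j\va_j^T .
\]
We list the primal errors in the order in which they are computed: $\ve^{2k}=\vw^{(k)}-\vx$ and $\ve^{2k+1}=\vz^{(k+1)}-\vx$. Put $\mG^t=\mG(\ve^{t-1},\ve^t)$. Since $f$ is symmetric, the two primal updates read
\begin{equation}\label{eq:half}
\mG^t+\rho(\ve^t-\ve^{t-1})=(-1)^t\vl^{(k)},\qquad t\in\{2k+1,2k+2\}.
\end{equation}
Whenever $t$ and $k$ appear together, they are related in this way.

Throughout, $\vx$ is fixed independently of the measurements, $n$ is large, and
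\begin{equation}\label{eq:standing}
C_0\,n\log n\le m\le n^2,\qquad \rho\ge27/8,
\end{equation}
where $C_0$ is a large absolute constant. The letters $C,c$ denote positive absolute constants that do not depend on $C_0$. We write $X\lesssim Y$ or $X=O_\rho(Y)$ if $|X|\le\rho^CY$. As $\rho\ge27/8$, this notation also absorbs absolute constants. Finally, set
\[
\mu=\sqrt{n\log n/m},\qquad \eta=\mu\log^2n .
\]

\section{A reduction to one dimension}

We shall follow ADMM along a single measurement vector. Define
\[
\vv_i=\frac{\va_i}{\|\va_i\|},\qquad \vh_i=\frac1m\sum_{j\ne i}s_j^2(\va_j^T\vv_i)\va_j-\vv_i .
\]
The vector $\vh_i$ describes how the other measurements couple $\vv_i$ to the rest of the space. Let $K=\lfloor c_1n/\log n\rfloor$ and $\tau=C_1\sqrt{\log n}$. Here $c_1$ is a small absolute constant, and $C_1\ge4$ is an absolute constant with $K\tau^2\ge2n$. Let $\chi$ be the projection of $\R$ onto $[-\tau,\tau]$. The first lemma contains all the probability that we need. The lemmas are proved in the appendix.

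\begin{lemma}\label{lem:event}
With probability tending to one as $n\to\infty$, uniformly in $m$, the following hold.
\begin{enumerate}
\item[(E1)] $|s_j|\le\tau$ for all $j$, and $|\va_j^T\vv_i|\le\tau$ for all $i\ne j$.
\item[(E2)] If $|S|\le K$, the Gram matrix of $(\va_j)_{j\in S}$ has all eigenvalues in $[n/2,2n]$. In particular, $n/2\le\|\va_j\|^2\le2n$, and $\sum_{j\in S}d_j^2\le2n\|\vd\|^2$ for all $\vd$.
\item[(E3)] $\|\mH-\mI-2\vx\vx^T\|\le C\mu\le1/2$.
\item[(E4)] $\frac1m\sum_j\min\{d_j^2,\tau^2\}\,\va_j\va_j^T\preceq C\mI$ for all $\|\vd\|\le1$.
\item[(E5)] $\big|\frac1m\sum_j\prod_{l=1}^4\chi(\va_j^T\vu_l)-\E\prod_{l=1}^4\va^T\vu_l\big|\le C\eta$ for all $\vu_1,\dots,\vu_4$ in the unit ball, where $\va$ is a fresh standard Gaussian vector.
\item[(E6)] $\|\vh_1\|\ge\sqrt{n/m}$, \ $\max_j|\va_j^T\vh_1|\le C\tau^2\|\vh_1\|$, \ and $|\vx^T\vh_1|\le C\tau/\sqrt n$.
\end{enumerate}
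\end{lemma}

Call this event $\mathcal E$. It does not involve $\rho$, and everything below is deterministic on $\mathcal E$.

Consider a family of vectors whose squared norms sum to at most $r^2$. Let $B$ be the set of $j$ such that $|\va_j^T\vu|>\tau r$ for some $\vu$ in the family. We call $B$ the \emph{exceptional set}. It has fewer than $K$ elements, since $K$ of its elements would give $K\tau^2r^2<2nr^2$ by (E2). The next lemma confines the strong nonlinearity of $\mG$ to this set. Put $Q(\vd,\ve)=\frac1m\sum_jd_j^2e_j^2$.

\begin{lemma}\label{lem:grad}
Let $\vd,\ve$ be two members of such a family, with $r\le1$. Let $\mG=\mG(\vd,\ve)$ and $\Lambda=r^{3/2}(r+\|\mG\|)^{1/2}$. Then
\begin{enumerate}
\item[(a)] $\big\|\mG-\mH(\vd+\ve)-\frac1m\sum_{j\in B}\phi_j\va_j\big\|\le Cr^2$;
\item[(b)] $\frac1m\sum_{j\in B}|\phi_j|\le C\sqrt{n/m}\,\Lambda$;
\item[(c)] $\langle\mG-\mH(\vd+\ve),\ve\rangle\ge\frac12Q(\vd,\ve)-C(r+\mu^2)r^2$;
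\item[(d)] for every $i$, we have $\|\vh_i\|\le C\eta$ and
\[
\Big|\vv_i^T\mG-\frac{\|\va_i\|}mg_i-(\vv_i+\vh_i)^T(\vd+\ve)\Big|\le Cr\big(|\vv_i^T\vd|+|\vv_i^T\ve|\big)+C\eta\Lambda .
\]
\end{enumerate}
\end{lemma}

We also need the iterates to remain near $\vx$. With $\|\vu\|_{\mH}^2=\vu^T\mH\vu$, let
\begin{gather*}
W_k=\rho\|\ve^{2k}\|^2+\|\ve^{2k}\|_{\mH}^2+\|\vl^{(k)}\|^2/\rho,\qquad
r_k^2=\|\ve^{2k}\|^2+\|\ve^{2k+1}\|^2+\|\ve^{2k+2}\|^2,\\
D_k=r_k^2+Q(\ve^{2k},\ve^{2k+1})+Q(\ve^{2k+1},\ve^{2k+2}).
\end{gather*}
By (E3), $\frac12\rho\Delta_k^2\le W_k\le3\rho\Delta_k^2$.

\begin{lemma}\label{lem:stay}
There is an absolute constant $r_0\in(0,1/8]$ such that, if $\Delta_0\le r_0$, ADMM satisfies
\[
W_{k+1}\le W_k-cD_k,\qquad r_k\le C\Delta_k,\qquad \|\mG^t\|\le C\rho\Delta_k,\qquad \Delta_k\le3\Delta_0
\]
for all $k$, and BCD satisfies $W_{k+1}\le(1-c/\rho)W_k$.
\end{lemma}

We may decrease $r_0$ later without changing these constants. Now let $\vv=\vv_1$ and $\vh=\vh_1$, and introduce rescaled coordinates along $\vv$:
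\[
q=\frac{\rho-1}{\rho+1},\quad \kappa=\frac{1+q}2,\quad \sigma=\frac{\sqrt{(\rho+1)m}}{\|\va_1\|^2},\quad
\alpha_t=\frac{\vv^T(\vx+\ve^t)}\sigma,\quad \nu_k=\frac{\vv^T\vl^{(k)}}{(\rho+1)\sigma}.
\]
By (E1) and (E2),
\begin{equation}\label{eq:sigma}
\sqrt m/n\le\sigma\le C\sqrt{\rho m}/n,\qquad |\vv^T\vx|\le C\mu\sigma\le\sigma/2 .
\end{equation}

\begin{lemma}\label{lem:scalar}
If $\Delta_0\le r_0$, then ADMM satisfies
\begin{equation}\label{eq:scalar}
(1+\alpha_{t-1}^2)\alpha_t=q\alpha_{t-1}+(-1)^t\nu_k+F_t+E_t,\qquad
\nu_{k+1}=\nu_k+\kappa(\alpha_{2k+1}-\alpha_{2k+2}),
\end{equation}
where
\[
F_t=-\frac{\vh^T(\ve^{t-1}+\ve^t)}{(\rho+1)\sigma},\qquad
|E_t|\lesssim(\Delta_0+\mu)(1+|\alpha_{t-1}|+|\alpha_t|)+\frac{\eta\Delta_0^2}\sigma .
\]
\end{lemma}

This recursion suggests the construction. If $\nu_k$ is near a large number $L$, then $\alpha_t\approx(-1)^tL^{1/3}$ is an approximate solution. Along it the multiplier loses only $O(L^{1/3})$ per iteration, so it lasts for about $L^{2/3}$ iterations. To use this from $\nu_0=0$, we must build up the multiplier through the forcing $F_t$, and then land on the alternating solution, which is unstable.

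\section{Delayed linear convergence}

Three more lemmas are needed. The first describes ADMM linearized along one direction, and will supply the forcing. The condition $\rho\ge27/8$ is equivalent to $q\ge19/35$.

\begin{lemma}\label{lem:linear}
For any $q\in[1/3,1)$ and $\kappa=(1+q)/2$, consider
\begin{equation}\label{eq:linear}
\gamma_t=q\gamma_{t-1}+(-1)^t\pi_k,\qquad \pi_{k+1}=\pi_k+\kappa(\gamma_{2k+1}-\gamma_{2k+2}),\qquad \gamma_0=1,\quad\pi_0=0 .
\end{equation}
\begin{enumerate}
\item[(a)] We have $\gamma_{2k}\ge q^{2k}$. Additive errors of size at most $\eps$ in each equation change every $\gamma_t$ by at most $C\eps/(1-q)$.
\item[(b)] Let $\varphi_t=(\gamma_{t-1}+\gamma_t)/(1+q)$. If $q\ge19/35$, then $\varphi_1=1$, $\varphi_2=q$, and
\[
\tfrac16\le\varphi_3\le\kappa-c(1-q),\qquad 0\le\varphi_t\le\varphi_3-c(1-q)\quad(t\ge4).
\]
\end{enumerate}
\end{lemma}

The second uses the instability to find a trajectory that keeps alternating.

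\begin{lemma}\label{lem:trap}
Let $\ell\ge M\ge2$ and $J=[\ell/M,M\ell]$. Let $X_{t_0},\dots,X_{t_1}$ be continuous real functions on a compact interval, and let the range of $X_{t_0}$ contain $J$. Suppose that for $t_0<t\le t_1$,
\[
2\ell^3/M\le(1+X_{t-1}^2)X_t\le M\ell^3
\]
at every point where $X_{t_0},\dots,X_{t-1}$ all lie in $J$. Then there is a subinterval of positive length on which $X_{t_0},\dots,X_{t_1}$ all lie in $J$.
\end{lemma}

The third bounds $W_k$ by its decrease, and will show that no longer stall is possible.

\begin{lemma}\label{lem:eb}
If $\Delta_0\le r_0$, then ADMM satisfies $W_k\lesssim\big(1+(n^2W_k/m)^{1/3}\big)D_k$ for all $k$. If in addition $\vl^{(0)}=\bm0$, then $W_k\lesssim\big(1+nm^{-2/3}\log^{5/3}n\big)D_k$ for all $k\ge1$.
\end{lemma}

Our main result bounds both primal errors and the constraint violation from below. Let
\[
\mathrm{err}_k=\min\big\{\|\vz^{(k)}\pm\vx\|,\ \|\vw^{(k)}\pm\vx\|,\ \|\vz^{(k)}-\vw^{(k)}\|\big\}.
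\]

\begin{theorem}\label{thm:lower}
There is an absolute constant $A$ such that, under \eqref{eq:standing} and on $\mathcal E$, the following hold for ADMM.
\begin{enumerate}
\item[(a)] If $m\ge\rho^An\log n$, there is a starting point with $\vl^{(0)}=\bm0$ and $\|\vw^{(0)}-\vx\|\le\log^{-2}n$ such that
\[
\mathrm{err}_k\ge\rho^{-A}\frac{m^{1/6}}{\sqrt n\,\log n}\qquad\text{for all }\ 2\le k\le\rho^{-A}\frac n{m^{2/3}\log^2n}.
\]
\item[(b)] If $m\ge\rho^An\log^5n$ and $0<r\le1$, there is a starting point with $\Delta_0\le r$ such that
\[
\mathrm{err}_k\ge\rho^{-A}\Big(\frac{rm}{n^2}\Big)^{1/3}\qquad\text{for all }\ 1\le k\le\rho^{-A}\Big(\frac{r^2n^2}m\Big)^{1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eps=\rho^{-A_1}$. None of the exponents hidden in $O_\rho$ below depends on $A_1$. We can therefore fix the absolute constant $A_1$ so that every term $O_\rho(\eps)$ is negligible against the margins $c/\rho$ that occur. We then take $A$ large in terms of $A_1$; in particular $\mu\le\eps$. In each part we may assume that the range of $k$ is nonempty.

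\smallskip\noindent\emph{The starting points for (a).} Let
\[
\delta=\eps\log^{-5/2}n,\qquad \vb=\frac{\vh}{\|\vh\|},\qquad L=\frac{(1+q)\delta\|\vh\|}{(\rho+1)\sigma}.
\]
By (E6) and \eqref{eq:sigma},
\begin{equation}\label{eq:L}
L\ge\rho^{-C}\delta\,n^{3/2}/m .
\end{equation}
A nonempty range of $k$ gives $n^{3/2}/m\ge\rho^{3A/2}\log^3n$. Hence $L\ge\eps^{-3}$, $m\le n^{3/2}$ and $\rho^A\le\sqrt n$. Since $\sigma\le C\sqrt\rho\,n^{-1/4}$, for large $A$ and $n$ we also have
\begin{equation}\label{eq:small}
\tau^2/\sqrt n\le\tau^2\sigma\le\eps\delta .
\end{equation}
For $\theta\in[0,3]$, start from $\vl^{(0)}=\bm0$ and
\[
\vw^{(0)}=\vx-\delta\vb+(\sigma\theta-\vv^T\vx+\delta\,\vv^T\vb)\,\vv .
\]
Then $\alpha_0=\theta$ and $\nu_0=0$. By (E6), $|\vv^T\vb|\le C\tau^2/\sqrt n$. So \eqref{eq:small} gives $\|\ve^0+\delta\vb\|\le C\eps\delta$, and $\Delta_0\le2\delta\le\min\{r_0,\log^{-2}n\}$. All estimates below are uniform in $\theta$ and $t$.

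\smallskip\noindent\emph{The forcing.} By (E6), $|\vx^T\vb|\le C\tau\sigma\le C\eps$, and so $\|\mH\vb-\vb\|\le C\eps$ by (E3). Lemma~\ref{lem:stay} gives $r_k\le C\delta$ and $\|\mG^t\|\le C\rho\delta$. Using $\max_j|\va_j^T\vb|\le C\tau^2$ with Lemma~\ref{lem:grad}(a,b), we get
\[
|\vb^T\mG^t-\vb^T(\ve^{t-1}+\ve^t)|\lesssim\eps\delta+\delta^2+\tau^2\sqrt{n/m}\,\delta^2\lesssim\eps\delta .
\]
Take the inner product of \eqref{eq:half} and of the dual update with $\vb$. The sequences $-\vb^T\ve^t/\delta$ and $-\vb^T\vl^{(k)}/((\rho+1)\delta)$ then satisfy \eqref{eq:linear} up to additive errors $O_\rho(\eps)$. Since $1-q\ge1/\rho$, Lemma~\ref{lem:linear}(a) yields $F_t=L(\varphi_t+O_\rho(\eps))$.

Next, $\eta\delta=\eps\sqrt{n/m}\le\eps\|\vh\|$, so $\eta\Delta_0^2/\sigma\lesssim\eps L$. Thus $|E_t|\lesssim\eps(L+|\alpha_{t-1}|+|\alpha_t|)$. The left side of the first equation in \eqref{eq:scalar} has modulus at least $|\alpha_t|$, so $|\alpha_t|\le C(L+|\alpha_{t-1}|+|\nu_k|)$. Therefore
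\begin{equation}\label{eq:forced}
(1+\alpha_{t-1}^2)\alpha_t=q\alpha_{t-1}+(-1)^t\nu_k+L\varphi_t+O_\rho(\eps)\,(L+|\alpha_{t-1}|+|\nu_k|).
\end{equation}

\smallskip\noindent\emph{The first three updates.} For $t=1$, \eqref{eq:forced} gives $\alpha_1/L=(1+\theta^2)^{-1}+O_\rho(\eps)$, which lies in $[1/20,2]$. For $t=2$ it then gives $|\alpha_2|\le C/L$. The dual update and the case $t=3$ give
\begin{equation}\label{eq:three}
\frac{\nu_1}L=\frac\kappa{1+\theta^2}+O_\rho(\eps),\qquad -\frac{\alpha_3}L=\frac{\nu_1}L-\varphi_3+O_\rho(\eps).
\end{equation}
By Lemma~\ref{lem:linear}(b), $-\alpha_3\ge cL/\rho$ at $\theta=0$. At $\theta=3$ we have $-\alpha_3<0$, because $\kappa/10<1/10$ and $\varphi_3\ge1/6$.

\smallskip\noindent\emph{The stall.} For a large absolute constant $C_2$, set
\[
\ell=L^{1/3},\quad M=C_2\rho,\quad J=[\ell/M,M\ell],\quad X_t=(-1)^t\alpha_t,\quad t_0=3,\quad t_1=\lfloor\eps\ell^2/M\rfloor .
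\]
Then $\ell\ge1/\eps\ge4M$, so $t_1\ge4$ and $M\ell\le\eps L$. By the preceding step, the range of $X_3$ over $\theta\in[0,3]$ contains $J$.

Suppose that $4\le t\le t_1$ and that $X_3,\dots,X_{t-1}\in J$ at some $\theta$. Then $\nu_1=L(\varphi_3+O_\rho(\eps))$ by \eqref{eq:three}. The dual update gives $|\nu_k-\nu_1|\le t_1M\ell\le\eps L$. Hence, by \eqref{eq:forced} and Lemma~\ref{lem:linear}(b),
\[
(1+X_{t-1}^2)X_t=L\big(\varphi_3+(-1)^t\varphi_t+O_\rho(\eps)\big)\in[cL/\rho,\,3L].
\]
For large $C_2$, this interval lies in $[2L/M,ML]$. Lemma~\ref{lem:trap} provides a $\theta$ for which $X_t\in J$ whenever $3\le t\le t_1$.

For this $\theta$ and $2\le k\le t_1/2$, we have $\vv^T\vz^{(k)}\le-\sigma\ell/M$ and $\vv^T\vw^{(k)}\ge\sigma\ell/M$. With \eqref{eq:sigma}, it follows that
\begin{equation}\label{eq:height}
\mathrm{err}_k\ge\sigma\ell/(2M).
\end{equation}
By \eqref{eq:L}, $\sigma\ell\ge\rho^{-C}\delta^{1/3}m^{1/6}n^{-1/2}$ and $\ell^2\ge\rho^{-C}\delta^{2/3}nm^{-2/3}$. Substituting the value of $\delta$ proves (a).

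\smallskip\noindent\emph{Part (b).} Now $\eta\le\eps$. Let $\delta=\eps r$ and $L=\delta/((\rho+1)\sigma)$. A nonempty range of $k$ again gives $L\ge\eps^{-3}$. Define $\ell,M,J,X_t,t_1$ as above, and take $t_0=0$. For $\theta\in J$, start from
\[
\vw^{(0)}=\vx+(\sigma\theta-\vv^T\vx)\vv,\qquad \vl^{(0)}=\delta\vv .
\]
Then $\alpha_0=\theta$, $\nu_0=L$ and $\Delta_0\le2\delta\le\min\{r,r_0\}$. Since $\|\vh\|\le C\eta$, both $F_t$ and $\eta\Delta_0^2/\sigma$ are $O_\rho(\eps L)$. Thus \eqref{eq:forced} holds with $0$ in place of $\varphi_t$. If $t\le t_1$ and $X_0,\dots,X_{t-1}\in J$, then $|\nu_k-L|\le\eps L$, and so $(1+X_{t-1}^2)X_t=L(1+O_\rho(\eps))$. Lemma~\ref{lem:trap} gives a $\theta$ for which \eqref{eq:height} holds when $1\le k\le t_1/2$. Finally, $\sigma\ell\ge\rho^{-C}(\delta m/n^2)^{1/3}$ and $\ell^2\ge\rho^{-C}(\delta^2n^2/m)^{1/3}$.
\end{proof}

For fixed $\rho$, the next theorem matches the length of the stall in (a) within a factor $O(\log^5n)$. It matches the one in (b), with $r=r_0$, within a constant factor.

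\begin{theorem}\label{thm:upper}
There is an absolute constant $A$ such that, under \eqref{eq:standing} and on $\mathcal E$, every starting point with $\Delta_0\le r_0$ satisfies
\[
\Delta_k\le C\exp\big(-\rho^{-A}\max\{k-T,0\}\big)\,\Delta_0\qquad\text{for all }k,
\]
where one may take
\[
T=\begin{cases}
0&\text{for BCD},\\
\rho^A\,nm^{-2/3}\log^3n&\text{for ADMM with }\vl^{(0)}=\bm0,\\
\rho^A\,(n^2/m)^{1/3}&\text{for ADMM in general}.
\end{cases}
\]
\end{theorem}

\begin{proof}
The claim for BCD follows from Lemma~\ref{lem:stay}. For ADMM, let $Y_k=n^2W_k/m$. Lemmas~\ref{lem:stay} and~\ref{lem:eb} give
\[
Y_{k+1}\le\Big(1-\frac{\rho^{-C}}{1+Y_k^{1/3}}\Big)Y_k .
\]
While $Y_k>1$, each iteration lowers $Y_k^{1/3}$ by at least $\rho^{-C}/6$. Once $Y_k\le1$, each iteration multiplies $W_k$ by at most $1-\rho^{-C}/2$. Since $Y_0\le3\rho n^2/m$, the general bound follows.

Now let $\vl^{(0)}=\bm0$ and $T_0=nm^{-2/3}\log^{5/3}n$. The same lemmas give $W_{k+1}\le(1-\rho^{-C}/(1+T_0))W_k$ for $k\ge1$. If $T_0\le1$, we are done. Otherwise, as $Y_0\le3\rho n$, we reach $Y_k\le1$ within $O_\rho(T_0\log n)$ iterations. From then on the preceding paragraph applies.
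\end{proof}

Critical points of $\mathcal L$ are fixed points of ADMM. So Theorem~\ref{thm:upper} also shows that the solution is the only critical point in this ball, and the stall is not caused by a nearby saddle point. Together the two theorems locate the sample threshold.

\begin{corollary}\label{cor}
Consider ADMM with $\vl^{(0)}=\bm0$, under \eqref{eq:standing} and on $\mathcal E$.
\begin{enumerate}
\item[(a)] Fix $\rho$. If $m\ge n^{3/2}\log^5n$, then $\|\vw^{(k)}-\vx\|\le C'e^{-c'k}$ for all $k$ and all $\|\vw^{(0)}-\vx\|\le r_0$, with $C',c'>0$ depending only on $\rho$. If $\rho^An\log n\le m\le n^{3/2}/\log^5n$, this statement fails for every fixed $C',c'>0$ once $n$ is large.
\item[(b)] Let $m=\lceil n^\vartheta\rceil$ with $\vartheta\in(1,3/2)$ fixed. There is $c_\vartheta>0$ such that, for large $n$ and every $\rho\ge27/8$, some starting point with $\|\vw^{(0)}-\vx\|\le\log^{-2}n$ satisfies $\|\vw^{(k)}-\vx\|>n^{-1/2}\|\vw^{(0)}-\vx\|$ at some $k\ge n^{c_\vartheta}$. Here $\rho$ may depend on $n$ and on the measurements.
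\end{enumerate}
\end{corollary}

\begin{proof}
(a) In the first range, $T\le\rho^A$ in Theorem~\ref{thm:upper}. In the second, Theorem~\ref{thm:lower}(a) gives an error of at least $n^{-1/2}$ at $k=\lfloor\rho^{-A}\log^{4/3}n\rfloor$.

(b) Let $c''=\frac12\min\{\vartheta-1,\,1-2\vartheta/3,\,1/6\}$. If $\rho^A\le n^{c''}$, then Theorem~\ref{thm:lower}(a) gives an error of at least $n^{-1/2}$ at some $k\ge n^{c''/2}$. Otherwise $\rho>n^{c''/A}$. By (E3), $\mH$ has an eigenvalue $\xi\in[1/2,3/2]$. Along a corresponding eigenvector, the linearization of ADMM at the solution is \eqref{eq:linear} with $q=(\rho-\xi)/(\rho+\xi)\ge\max\{1/3,\,1-3/\rho\}$. For $k=\lfloor\rho/12\rfloor$, Lemma~\ref{lem:linear}(a) gives $\gamma_{2k}\ge1/2$. Starting close enough to $\vx$ along this eigenvector, we get $\|\vw^{(k)}-\vx\|>\frac14\|\vw^{(0)}-\vx\|$.
\end{proof}

\section{Conclusion and future work}

A multiplier that is zero both at the start and at the solution can still govern the running time of ADMM. For a fixed penalty in the range of~\cite{BS}, a dimension-free linear rate on a ball of constant radius holds for BCD with order $n\log n$ measurements. For ADMM started with zero multiplier, the threshold is $n^{3/2+o(1)}$. Below it, any fast guarantee for ADMM must use more about the starting point than its distance to $\vx$.

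Several questions remain. Our slow starting points are finely tuned, and ADMM may well be fast from the spectral estimate, as gradient descent is~\cite{MWCC}. We have not determined the power of $\log n$ at the threshold. The upper bounds are proved for a small absolute radius $r_0$, and we have not extended them to the radius $1/8$ of~\cite{BS}. Penalties below $27/8$, penalties that change between iterations, and complex measurements are not covered.

\begin{thebibliography}{99}\small
\bibitem{BS} D. Barmherzig and J. Sun. A local analysis of block coordinate descent for Gaussian phase retrieval. arXiv:1712.02083, 2017.
\bibitem{Bol} D. Boley. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. \emph{SIAM J. Optim.}, 23(4), 2013.
\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 3(1), 2011.
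\bibitem{CLW} J.-F. Cai, H. Liu, and Y. Wang. Fast rank one alternating minimization algorithm for phase retrieval. arXiv:1708.08751, 2017.
\bibitem{CLS} E. J. Cand\`es, X. Li, and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. \emph{IEEE Trans. Inform. Theory}, 61(4), 2015.
\bibitem{CSY} K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DY} D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}, Springer, 2016.
\bibitem{Har} S. M. Harwood. Analysis of the alternating direction method of multipliers for nonconvex problems. arXiv:1902.07815, 2019.
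\bibitem{KY} S. Kang and H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449, 2026.
\bibitem{LY} T.-Y. Li and J. A. Yorke. Period three implies chaos. \emph{Amer. Math. Monthly}, 82(10), 1975.
\bibitem{LWW} K. Liu, Z. Wang, and L. Wu. The local landscape of phase retrieval under limited samples. arXiv:2311.15221, 2023.
\bibitem{MWCC} C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation: gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution. \emph{Found. Comput. Math.}, 20, 2020.
\bibitem{WYZ} Y. Wang, W. Yin, and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. arXiv:1511.06324, 2015.
\bibitem{XYL} X. Xie, L. Yang, and Q. Li. Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751, 2026.
\end{thebibliography}

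\section{Appendix: Proofs of lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
Each of the finitely many assertions below holds with probability $1-o(1)$.

(E1) This is a union bound over at most $n^4$ standard Gaussian variables. Each exceeds $\tau$ in modulus with probability at most $2n^{-8}$.

(E2) An $n\times l$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt l+u$ and, if $l\le n$, least singular value at least $\sqrt n-\sqrt l-u$, except with probability $2e^{-u^2/2}$~\cite[Theorem II.13]{DS}. Apply this to every set $S$ of $l$ measurement vectors, with $u=2\sqrt{l\log(em/l)}$. The total failure probability is at most $2\sum_{l=1}^m(l/em)^l=O(1/m)$. For $l\le K$ we have $l\log(em/l)\le3c_1n$, which gives (E2) if $c_1$ is small. For every $S$ we also obtain
\begin{equation}\label{eq:subsets}
\sum_{j\in S}d_j^2\le C\big(n+|S|\log(em/|S|)\big)\|\vd\|^2\qquad\text{for all }\vd .
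\end{equation}

(E3) Write $\va_j=s_j\vx+\tilde\va_j$. By Chebyshev's inequality, the averages of $s_j^2$, $s_j^4$ and $s_j^6$ are within $\mu$ of $1$, $3$ and $15$. Condition on the $s_j$, with $|s_j|\le\tau$. The Gaussian vector $\frac1m\sum_js_j^3\tilde\va_j$ has norm at most $C\sqrt{n/m}$. Bernstein's inequality on a $1/4$-net of the unit sphere of $\vx^\perp$ gives
\[
\Big\|\frac1m\sum_js_j^2\big(\tilde\va_j\tilde\va_j^T-\mI+\vx\vx^T\big)\Big\|\le C\big(\sqrt{n/m}+\tau^2n/m\big)\le C\mu .
\]
These estimates control all blocks of $\mH$ in the decomposition $\R\vx\oplus\vx^\perp$.

(E4) Let $\|\vd\|,\|\ve\|\le1$. By \eqref{eq:subsets}, the $l$-th largest $d_j^2$ is at most $C(n/l+\log(em/l))$. So the sum of $d_j^4$, with the $K$ largest terms removed, is at most $C(n^2/K+m)\le Cm$. The same holds for $\ve$. In $\sum_j\min\{d_j^2,\tau^2\}e_j^2$, the indices removed for $\vd$ or $\ve$ contribute at most $4n\tau^2\le Cm$, by (E2). The others contribute at most $Cm$, by Cauchy--Schwarz.

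(E5) The summands are bounded by $\tau^4$. Take a $1/n$-net of the unit ball with at most $(3n)^n$ points. Hoeffding's inequality, with a union bound over quadruples of net points, bounds the deviation from the clipped expectation by $C\tau^4\mu\le C\eta$. Removing the clipping changes the expectation by at most $Ce^{-\tau^2/4}$, by Cauchy--Schwarz. Moving off the net costs at most $C\tau^3/\sqrt n$, since $\|\va_j\|^2\le2n$. Both errors are at most $C\eta$ because $m\le n^2$.

(E6) Condition on $\va_1$ with $|\vv_1^T\vx|\le\tau\sqrt{2/n}$, and put $\xi_j=\va_j^T\vv_1$ for $j\ge2$. Since $\E s_j^4\xi_j^2\ge3$, Chebyshev's inequality gives $\sum_{j\ge2}s_j^4\xi_j^2\ge2m$. Given all the pairs $(s_j,\xi_j)$, the projection of $\vh_1$ on $\{\vx,\vv_1\}^\perp$ is a centered isotropic Gaussian vector with variance $m^{-2}\sum_{j\ge2}s_j^4\xi_j^2$ per coordinate. Hence $\|\vh_1\|^2\ge n/m$.

Given $\va_1$, the variables $\vx^T\vh_1$ and $\vv_1^T\vh_1$ have means $O(\tau/\sqrt n)$ and $O(\tau^2/n)$, and variances $O(1/m)$. Thus $|\vx^T\vh_1|\le C\tau/\sqrt n$ and $|\vv_1^T\vh_1|\le C\tau^2/\sqrt m$. The second bound gives $|\va_1^T\vh_1|\le C\tau^2\|\vh_1\|$.

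For $j\ge2$, the vector $\vh_1-\frac1ms_j^2\xi_j\va_j$ is independent of $\va_j$. So, simultaneously for all such $j$, its inner product with $\va_j$ is at most $\tau$ times its norm in modulus. With (E1) and (E2), this gives
\[
|\va_j^T\vh_1|\le\tau\|\vh_1\|+C\tau^3n/m\le C\tau^2\|\vh_1\|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
We may assume $r>0$. By (E4),
\begin{equation}\label{eq:good}
\frac1m\sum_{j\notin B}d_j^2\va_j\va_j^T\preceq Cr^2\mI,\qquad\text{and hence}\qquad\frac1m\sum_{j\notin B}d_j^2e_j^2\le Cr^4 .
\end{equation}

(a) The vector to be bounded is $\frac1m\sum_{j\notin B}\phi_j\va_j$. Its inner product with a unit vector $\vu$ is at most
\[
\Big(\frac1m\sum_{j\notin B}d_j^2(\va_j^T\vu)^2\Big)^{1/2}\Big(\frac1m\sum_{j\notin B}\big(s_j(d_j+2e_j)+d_je_j\big)^2\Big)^{1/2}\le Cr^2,
\]
by \eqref{eq:good} and $\mH\preceq4\mI$.

(b) By (a) and (E2), $(\sum_B\phi_j^2)^{1/2}\le Cmn^{-1/2}(r+\|\mG\|)$. Let $\omega_j=d_j^2+e_j^2$. Then $\sum_B\omega_j\le2nr^2$ and $|\phi_j|\le2\tau\omega_j+\omega_j^{3/2}$. If $\omega_j\le\tau^2$, then $|\phi_j|\le3\tau\omega_j$. Otherwise $|\phi_j|\le3\omega_j^{3/2}$, which implies $|\phi_j|\le\sqrt3\,\omega_j^{3/4}|\phi_j|^{1/2}$. H\"older's inequality and $\tau n\le C\sqrt{nm}$ give
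\[
\sum_B|\phi_j|\le6\tau nr^2+\sqrt3\,(2nr^2)^{3/4}\Big(\sum_B\phi_j^2\Big)^{1/4}\le C\sqrt{nm}\,\Lambda .
\]

(c) We have $\phi_je_j\ge\frac12d_j^2e_j^2-\frac12s_j^2(d_j+2e_j)^2$. By (E1) and (E2), $\frac1m\sum_Bs_j^2(d_j+2e_j)^2\le C\mu^2r^2$. Sum over $B$, and use (a) and \eqref{eq:good} for the remaining indices.

(d) Put $\xi_j=\va_j^T\vv_i$, and note that $|\vv_i^T\vx|\le C\tau/\sqrt n\le C\eta$. The quantity in the displayed inequality is $\frac1m\sum_{j\ne i}\xi_j\phi_j$. Let $\tilde\phi_j$ be $\phi_j$ with $d_j,e_j$ replaced by $r\chi(d_j/r),r\chi(e_j/r)$, so that $|\tilde\phi_j|\le4\tau^3r^2$. By (E1), $\xi_j\phi_j=\chi(\xi_j)\tilde\phi_j$ outside $B\cup\{i\}$. Therefore (b) gives
\[
\Big|\frac1m\sum_{j\ne i}\xi_j\phi_j-\frac1m\sum_j\chi(\xi_j)\tilde\phi_j\Big|\le\frac\tau m\sum_B|\phi_j|+\frac{4K\tau^4r^2}m\le C\eta\Lambda .
\]
By (E5) and $s_j=\chi(s_j)$, the clipped average is within $C\eta r^2\le C\eta\Lambda$ of the corresponding unclipped Gaussian expectation. In Wick's formula for that expectation, each term pairs $\vv_i$ with $\vd$, $\ve$ or $\vx$. So its modulus is at most $Cr(|\vv_i^T\vd|+|\vv_i^T\ve|)+Cr^2|\vv_i^T\vx|$. This proves the inequality.

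For a unit vector $\vu$, we have $(\vv_i+\vh_i)^T\vu=\frac1m\sum_{j\ne i}s_j^2\xi_j\va_j^T\vu$. Fewer than $K$ of the numbers $|\va_j^T\vu|$ exceed $\tau$. By (E2), clipping all factors and including the index $i$ changes the average by at most $\tau^3(\sqrt{2nK}+\tau)/m\le C\eta$. By (E5), the result is within $C\eta$ of $\vv_i^T\vu+2(\vv_i^T\vx)(\vx^T\vu)$. Hence $\|\vh_i\|\le C\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stay}]
For arbitrary $\vd,\ve$, and with $p_j=s_j+d_j$,
\begin{equation}\label{eq:onesided}
g_je_j=(p_je_j)^2+(p_je_j)(s_jd_j)\ge-\tfrac14s_j^2d_j^2 .
\end{equation}
Thus $\langle\mG(\vd,\ve),\ve\rangle\ge-\|\vd\|^2$. Taking the inner product of \eqref{eq:half} with $\ve^t$ now gives $\|\ve^t\|\le2\|\ve^{t-1}\|+\|\vl^{(k)}\|/\rho$. Hence $r_k\le C\Delta_k$ and $\|\mG^t\|\le C\rho\Delta_k$, for both algorithms.

Write $\vd,\ve,\ve'$ for $\ve^{2k},\ve^{2k+1},\ve^{2k+2}$, and $\mG,\mG'$ for $\mG^{2k+1},\mG^{2k+2}$. For ADMM,
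\begin{equation}\label{eq:rel}
\vl^{(k)}=\rho(\vd-\ve)-\mG,\qquad \vl^{(k+1)}=\mG',\qquad \rho\ve'+\vl^{(k+1)}=\rho\ve+\vl^{(k)} .
\end{equation}
Take squared norms in the third equation, and use the first two in the cross terms. Together with $2\ve^T\mH(\vd+\ve)=\|\vd+\ve\|_{\mH}^2+\|\ve\|_{\mH}^2-\|\vd\|_{\mH}^2$ and its analogue for $(\ve,\ve')$, this gives
\begin{align}\label{eq:lyap}
\begin{split}
W_{k+1}-W_k={}&-\rho\|\vd-\ve\|^2-\|\vd+\ve\|_{\mH}^2-\|\ve+\ve'\|_{\mH}^2\\
&-2\langle\mG-\mH(\vd+\ve),\ve\rangle-2\langle\mG'-\mH(\ve+\ve'),\ve'\rangle .
\end{split}
\end{align}
The first line on the right is at most $-cr_k^2$. Suppose that $W_k\le W_0$, so that $\Delta_k\le3\Delta_0$ and $r_k\le Cr_0$. By Lemma~\ref{lem:grad}(c), the second line is at most $-Q(\vd,\ve)-Q(\ve,\ve')+C(r_0+\mu^2)r_k^2$. For small $r_0$ and large $C_0$ we obtain $W_{k+1}\le W_k-cD_k$. The claims for ADMM follow by induction.

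For BCD, $\mG=\rho(\vd-\ve)$. Taking the inner product with $2\ve$ gives
\[
\|\ve\|_{\rho\mI+\mH}^2-\|\vd\|_{\rho\mI+\mH}^2=-\rho\|\vd-\ve\|^2-\|\vd+\ve\|_{\mH}^2-2\langle\mG-\mH(\vd+\ve),\ve\rangle .
\]
By the same estimates, the right side is at most $-c\|\vd\|^2$. This applies to every block update, so each one multiplies $\|\cdot\|^2_{\rho\mI+\mH}$ by at most $1-c/\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Since $\va_1^T(\vx+\ve^t)=\|\va_1\|\sigma\alpha_t$ and $\|\va_1\|^4\sigma^2=(\rho+1)m$, the first measurement contributes
\[
\frac{\|\va_1\|}mg_1=(\rho+1)\sigma\alpha_{t-1}^2\alpha_t-\frac{\|\va_1\|^2s_1^2}m\,\sigma\alpha_{t-1}
\]
to $\vv^T\mG^t$. Here $\|\va_1\|^2s_1^2/m\le C\mu^2$. Also $\vv^T\ve^t=\sigma(\alpha_t+O(\mu))$ by \eqref{eq:sigma}. Apply Lemma~\ref{lem:grad}(d), where $r\le C\Delta_0$ and $\Lambda\lesssim\Delta_0^2$ by Lemma~\ref{lem:stay}. Insert the result into the inner product of \eqref{eq:half} with $\vv$, and divide by $(\rho+1)\sigma$. This gives the first equation. The second is the dual update, since $\kappa=\rho/(\rho+1)$.
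\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
The map $(\gamma_{2k},\pi_k)\mapsto(\gamma_{2k+2},\pi_{k+1})$ has the matrix
\[
\mP=\begin{pmatrix}q^2&1-q\\ q(1-q^2)/2&-q(1-q)/2\end{pmatrix}.
\]
By Cayley--Hamilton, $\mP^2=q_1\mP+q_2\mI$, where $q_1=q(3q-1)/2$ and $q_2=q(1-q)/2$. These coefficients are nonnegative and sum to $q^2$.

(a) Since $\gamma_0=1$ and $\gamma_2=q^2$, induction gives $\gamma_{2k}\ge q^{2k}$. It also gives $\|\mP^k\|\le Cq^k$, and summing over $k$ proves the perturbation bound.

(b) Adding the equations for $\gamma_{2k+1}$ and $\gamma_{2k+2}$ gives $\varphi_{2k+2}=q\varphi_{2k+1}$. Since $\varphi_{2k+1}$ is a fixed linear function of $(\gamma_{2k},\pi_k)$, we have $\varphi_{2k+5}=q_1\varphi_{2k+3}+q_2\varphi_{2k+1}$. Direct calculation gives $\varphi_1=1$, $\varphi_3=q_1$ and $\varphi_5=q_1^2+q_2$. Hence
\[
\kappa-\varphi_3=\tfrac12(1-q)(1+3q),\qquad \varphi_3-\varphi_5=\tfrac14q(1-q)(9q^2+3q-4).
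\]
For $q\ge19/35$ we have $q_1>1/6$ and $9q^2+3q-4>1/4$. This settles $t=3$ and $t=5$. By induction, $0\le\varphi_t\le q^2\varphi_3$ for odd $t\ge7$, and $0\le\varphi_t\le q\varphi_3$ for even $t\ge4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
A continuous function on a compact interval whose range contains $J$ maps some compact subinterval exactly onto $J$. Indeed, take a closest pair of points at which it equals the two endpoints of $J$.

We construct nested intervals $I_t$ with $X_t(I_t)=J$. The interval $I_{t_0}$ exists by the remark just made. Given $I_{t-1}$, the assumed inequalities hold throughout it. At a point where $X_{t-1}=\ell/M\ge1$, they give $X_t\ge(2\ell^3/M)/(2\ell^2/M^2)=M\ell$. At a point where $X_{t-1}=M\ell$, they give $X_t\le\ell/M$. So $X_t(I_{t-1})\supseteq J$, and $I_t$ exists. The interval $I_{t_1}$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eb}]
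Use the notation of \eqref{eq:rel}, and let $B$ be the exceptional set of $\vd,\ve,\ve'$ with $r=r_k$. Let $g_j,g_j'$ be the coefficients of $\mG,\mG'$, and put $\Gamma=\max_{j\in B}\max\{|g_j|,|g_j'|\}$, with $\Gamma=0$ if $B$ is empty. We first show that
\begin{equation}\label{eq:Gamma}
W_k\lesssim\Big(1+\frac nm\Gamma^{2/3}\Big)D_k .
\end{equation}
By Lemma~\ref{lem:grad}(a) and $\bm0\preceq\frac1m\sum_{j\notin B}s_j^2\va_j\va_j^T\preceq\mH$, the vector $\mG$ is within $Cr_k$ of $\frac1m\sum_Bg_j\va_j$. The same holds for $\mG'$. Since $\mG+\mG'=\rho(\vd-\ve')$, (E2) gives $\frac n{m^2}\sum_B(g_j+g_j')^2\lesssim r_k^2$. Using (E2) again and $g_j'^2\le(g_j+g_j')^2+2|g_jg_j'|$, we find
\begin{equation}\label{eq:prod}
W_k\lesssim r_k^2+\|\mG'\|^2\lesssim r_k^2+\frac n{m^2}\sum_B|g_jg_j'| .
\end{equation}

Consider the residuals $R_j=(s_j+d_j)(s_j+e_j)-s_j^2$ and $R_j'=(s_j+e_j)(s_j+e_j')-s_j^2$. As $R_j=s_j(d_j+e_j)+d_je_j$, and similarly for $R_j'$, we have $\frac1m\sum_j(R_j^2+R_j'^2)\le CD_k$. Moreover,
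\[
g_jg_j'=(R_j+s_j^2)R_jR_j' .
\]
If $|R_j|\le s_j^2$, then $|g_jg_j'|\le\tau^2(R_j^2+R_j'^2)$. Otherwise $|g_jg_j'|\le2R_j^2|R_j'|\le(R_j^2+R_j'^2)^{3/2}$. For $j\in B$, this and $|g_jg_j'|\le\Gamma^2$ give $|g_jg_j'|\le\Gamma^{2/3}(R_j^2+R_j'^2)$. Since $\tau^2n/m\le C$, \eqref{eq:Gamma} follows from \eqref{eq:prod}.

By (E2), $\Gamma\le Cmn^{-1/2}(r_k+\|\mG\|+\|\mG'\|)\lesssim m\sqrt{W_k/n}$. With \eqref{eq:Gamma}, this proves the first claim.

\smallskip
Now let $\vl^{(0)}=\bm0$ and $\sigma_0=\sqrt m/n$. For the second claim it suffices to prove
\begin{equation}\label{eq:goal}
\Gamma\lesssim\frac m{\sqrt n}(\sigma_0+\eta)=(m/n)^{3/2}+\sqrt m\,\log^{5/2}n\qquad(k\ge1).
\end{equation}
Fix any index $i$. Let $\beta_t=\vv_i^T\ve^t$, and let $g_i^t$ be the $i$-th coefficient of $\mG^t$. By Lemmas~\ref{lem:grad}(d) and~\ref{lem:stay},
\begin{equation}\label{eq:coord}
\vv_i^T\mG^t=\frac{\|\va_i\|}mg_i^t+\beta_{t-1}+\beta_t+\zeta_t,\qquad
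|\zeta_t|\le Cr_0(|\beta_{t-1}|+|\beta_t|)+C\sqrt\rho\,\eta r_k .
\end{equation}

We show that the first iteration makes $\beta_t$ small. For $t\in\{1,2\}$, put $p=\va_i^T(\vx+\ve^{t-1})$ and $\psi=\|\va_i\||p|/\sqrt m$. As $\vl^{(0)}=\bm0$, equations \eqref{eq:half} and \eqref{eq:coord} give
\[
(\psi^2+\rho+1)\beta_t=(\rho-1)\beta_{t-1}-\frac{\|\va_i\|}ms_ip(p-s_i)-\zeta_t .
\]
By (E1) and (E2), $|s_i|/\|\va_i\|\le C\sigma_0$ and $|s_i|\|\va_i\|/\sqrt m\le C$. Therefore
\[
|\beta_{t-1}|=\frac{|p-s_i|}{\|\va_i\|}\le C\sigma_0(\psi+1),\qquad \frac{\|\va_i\|}m|s_ip(p-s_i)|\le C\sigma_0(\psi^2+\psi).
\]
For small $r_0$, the term $Cr_0|\beta_t|$ from $\zeta_t$ can be absorbed on the left. We get $|\beta_1|,|\beta_2|\lesssim\sigma_0+\eta$.

It remains to propagate this bound. Let $V_k=(\rho+1)\beta_{2k}^2+(\vv_i^T\vl^{(k)})^2/\rho$. Since $\vv_i^T\vl^{(1)}=\rho(\beta_1-\beta_2)$, we have $V_1\lesssim(\sigma_0+\eta)^2$. The identity \eqref{eq:lyap} uses only the linear relations \eqref{eq:rel}. It therefore holds for their components along $\vv_i$, with $V_k$ in place of $W_k$ and the scalar $1$ in place of $\mH$. By \eqref{eq:onesided}, $\frac{\|\va_i\|}mg_i^t\beta_t\ge-C\mu^2\beta_{t-1}^2$. Insert \eqref{eq:coord} into the identity and use Young's inequality. For small $r_0$ and large $C_0$, this gives
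\[
V_{k+1}\le V_k-c\,(\beta_{2k}^2+\beta_{2k+1}^2+\beta_{2k+2}^2)+C\rho\,\eta^2r_k^2 .
\]
Lemma~\ref{lem:stay} gives $\sum_kr_k^2\le CW_0\le C\rho$. Hence $V_k$ for $k\ge1$, and $\beta_t^2$ for $t\ge2$, are $O_\rho((\sigma_0+\eta)^2)$. By \eqref{eq:half}, $|\vv_i^T\mG^t|\lesssim\sigma_0+\eta$ for $t\ge3$. Then \eqref{eq:coord} gives $|g_i^t|\lesssim mn^{-1/2}(\sigma_0+\eta)$ for $t\ge3$. Since $i$ was arbitrary, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
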